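# A Short Proof of the Cloud-First and Conditional Switch-Type Structure in a Simple Offloading System

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the offloading model of Jeff and Modiano. Each job is either served entirely in the cloud, or started at a slower local server and then finished in the cloud with priority. Arrivals are Poisson, service times are exponential, and the cost is the discounted number of jobs in the system. Their main theorem states that an optimal policy offloads a waiting job whenever the cloud is empty. It also states that, if their urgency-monotonicity conjecture holds, the policy uses the local server according to a switching rule. We give a short proof of both statements, based on one comparison lemma for the Bellman equation. As in the original theorem, the conjecture is a hypothesis of the second statement only.

## I. Introduction

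### A. Motivation

A local server can relieve a busy cloud by doing part of a job in advance. However, the local server is slow, and a job sent there may still be unfinished after the cloud has emptied. Jeff and Modiano [1] studied this trade-off in a system with two service modes and identified the structure of the delay-optimal policy.

Even the natural rule of never leaving the cloud empty while a job waits needs an argument. Assignments are irrevocable. An offloaded job may be preempted by a job coming from the local server, and it can then no longer use the local server that has just become free.

The proof in [1] deals with this indirectly. It shows that the local server is eventually used, derives a threshold for its use, and runs a downward induction from that threshold. These steps rest on a series of separate sample-path couplings.

### B. Contributions

We prove the main theorem of [1] by a more direct route. Every delay-optimal policy is *cloud-first*, and under the *urgency-monotonicity* conjecture it is also *switch-type*. Two observations shorten the argument.

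- To compare the values of two states, it is essentially enough to compare the rates at which service reduces those values. A failure of the comparison would grow geometrically with the queue length, whereas the value function grows at most linearly (Lemma 1). This replaces the couplings.
- The loss from having committed a job to the cloud is smaller than the gain from completing it there (Lemma 3). This gives the cloud-first property directly, without thresholds, a large-queue limit or a downward induction.

The only outside results we use are standard facts of dynamic programming, stated in Section II-C. We do not prove the conjecture. The finiteness of the thresholds, an intermediate result of [1], is not part of the main theorem and is not treated here.

### C. Related work

The model is a two-stage relative of the queue with one fast and one slow server. Threshold optimality for that queue was proved by Lin and Kumar [2] using policy iteration, by Walrand [3] using coupling, and by Koole [4] using value iteration. Wang et al. [5] recently extended it to one fast server and two identical slow servers. In those models a job leaves after its slow service, so the preemption described above does not occur. Static randomized assignment in a related offloading model is studied in [6].

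The closest work is [1], which contains the only earlier proof of the theorem that we know, and several of our ideas come from it. The inequalities in Lemma 2 correspond to its dummy-job comparisons. Lemma 3 was suggested by the case analysis in its Lemmas 2.7 and 2.8. Our switching step is an algebraic form of its Proposition 3.5, whose principle of not postponing an inevitable assignment goes back to [3]. Working with inequalities for the value function follows [2], [4], and Lemma 1 is a form of the classical discrete maximum principle. No result of [1]–[6] is assumed below.

**Paper Structure.** Section II sets up the model. Section III gives the comparison lemma and proves the main theorem, and Section IV concludes. Three supporting lemmas are proved in the appendices.

## II. System Model

### A. Operational Regime

Jobs join a *base queue* according to a Poisson process of rate $\lambda>0$. A controller, the Dynamic Mode Selector (DMS), assigns waiting jobs irrevocably to one of two modes.

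- **Service Mode 1 (SM1):** the job is served at the cloud at rate $b$.
- **Service Mode 2 (SM2):** the job is served at the local server at rate $a$, and then at the cloud at rate $c$.

Service times are independent and exponential. The local server holds at most one job. The cloud holds at most one SM1 job and gives preemptive priority to SM2 jobs. We assume

$$0<a\le b<c. \tag{1}$$

In [1], the rates are $a=\mu_{l2}=\mu_0/f$, $b=\mu_{c1}=K\mu_0$ and $c=\mu_{c2}=K\mu_0/(1-f)$, with $1/K<f<1$. These satisfy (1). We need no stability condition.

### B. State and admissible controls

A state is $s=(x,i,j,k)\in\mathbb N_0\times\{0,1\}^2\times\mathbb N_0$, written $(n_0,i_2,i_1,n_2)$ in [1]. Its entries count the jobs in the base queue, the jobs at the local server, the SM1 jobs at the cloud and the SM2 jobs at the cloud. Let $n(s)=x+i+j+k$. We use the following operators.

| Operator | Image of $(x,i,j,k)$ | Meaning |
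|---|---|---|
| $A$ | $(x+1,i,j,k)$ | Arrival |
| $L$ | $(x,0,j,k+i)$ | Local completion |
| $C$ | $(x,i,j,k-1)$ if $k\ge1$, and $(x,i,0,0)$ if $k=0$ | Cloud completion |
| $F$ | $(x,i,j,(k-1)^+)$ | Cloud completion, SM2 only |
| $U_1$ | $(x-1,i,1,k)$, defined if $x\ge1$, $j=0$ | Action `SM1` |
| $U_2$ | $(x-1,1,j,k)$, defined if $x\ge1$, $i=0$ | Action `SM2` |

The operators $L$, $C$ and $F$ leave the state unchanged when there is no job for them to complete. The action `idle` is always admissible. The actions `SM1` and `SM2` are admissible where $U_1$ and $U_2$, respectively, are defined.

### C. Dynamic Programming Formulation

A policy $\pi$ selects an admissible action in each state. Assignments take no time, and the policy is consulted again after each one. As in [1], when both modes are assigned at the same instant, `SM1` comes first:

$$\pi(s)=\mathtt{SM2}\ \Rightarrow\ \pi(U_2s)=\mathtt{idle}. \tag{2}$$

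This costs nothing, since $U_1U_2=U_2U_1$. For a discount rate $\beta>0$, let

$$J(s;\pi)=\mathbb E_\pi\left[\int_0^\infty e^{-\beta t}n(s(t))\,dt\ \middle|\ s(0)=s\right],\qquad V(s)=\min_\pi J(s;\pi).$$

A policy is *delay-optimal* if $J(\cdot\,;\pi)=V$. Ignoring departures gives

$$0\le V(s)\le n(s)/\beta+\lambda/\beta^2. \tag{3}$$

Let $R(s)$ consist of those states among $s,\ U_1s,\ U_2s,\ U_2U_1s$ that are defined. Put

$$(Tv)(s)=\frac{n(s)+\lambda v(As)+a\,v(Ls)+b\,v(Cs)+(c-b)\,v(Fs)}{\beta+\lambda+a+c},\qquad W=TV. \tag{4}$$

Uniformization [7] yields a discrete-time problem with countably many states, finitely many actions and nonnegative costs. The standard theory of such problems [8] gives three facts.

1. The iterates $v_0=0$, $v_{m+1}(s)=\min_{r\in R(s)}(Tv_m)(r)$ converge pointwise to $V$.
2. We have $V(s)=\min_{r\in R(s)}W(r)$. Equivalently, omitting undefined terms,
$$V(s)=\min\{W(s),\ V(U_1s),\ V(U_2s)\}. \tag{5}$$
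3. Call `idle`, `SM1` or `SM2` *optimal at $s$* if the first, second or third term, respectively, attains the minimum in (5). A policy is delay-optimal if and only if it selects an optimal action in every state.

### D. Special Policies

The following two notions are from [1].

**Definition 1 (Cloud-First Policy).** A policy $\pi$ is *cloud-first* if $\pi(x,i,0,0)=\mathtt{SM1}$ for all $x\ge1$ and $i\in\{0,1\}$.

**Definition 2 (Switch-Type Policy).** A policy $\pi$ is *switch-type* if the set $\{s:\pi(s)=\mathtt{SM2}\}$ is closed under adding $(x_0,0,0,x_2)$, for all $x_0,x_2\in\mathbb N_0$.

## III. Analysis

### A. Comparison Framework

Let $\mu(s)=c$ if $k\ge1$, and $\mu(s)=b$ if $k=0$. Define the *service gain*

$$G(s)=a\,[V(s)-V(Ls)]+\mu(s)\,[V(s)-V(Cs)]. \tag{6}$$

This is the rate at which service completions reduce the value. Rearranging $V(s)\le W(s)$ gives

$$(\beta+\lambda)V(s)+G(s)\le n(s)+\lambda V(As), \tag{7}$$

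with equality exactly when `idle` is optimal at $s$.

In one place we will compare pairs of states. For a pair, $V$, $G$ and $n$ denote sums over its two members, and $A$ acts on both. We call `idle` optimal at a pair if it is optimal at both members.

**Lemma 1 (Comparison).** *Let $\sigma$ and $\tau$ be two states, or two pairs of states, with $n(\sigma)\le n(\tau)$. Write $\sigma_x=A^x\sigma$ and $\tau_x=A^x\tau$. Suppose that for every $x\ge0$:*

- **(H1)** *if `idle` is not optimal at $\tau_x$, then $V(\sigma_x)\le V(\tau_x)$;*
- **(H2)** *if $V(\sigma_x)\ge V(\tau_x)$, then $G(\sigma_x)>G(\tau_x)$.*

*Then $V(\sigma_x)\le V(\tau_x)$ for all $x$, with strict inequality whenever `idle` is optimal at $\tau_x$.*

*In particular, if $\tau$ is a state and $\sigma=U_1\tau$ or $\sigma=U_2\tau$, then at every $\tau_x$ the corresponding assignment is optimal and `idle` is not.*

*Proof.* Let $d_x=V(\sigma_x)-V(\tau_x)$. Suppose that `idle` is optimal at $\tau_x$ and $d_x\ge0$. Subtract the equality (7) at $\tau_x$ from the inequality (7) at $\sigma_x$. By (H2),

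$$\lambda d_{x+1}\ \ge\ (\beta+\lambda)d_x+G(\sigma_x)-G(\tau_x)\ >\ (\beta+\lambda)d_x. \tag{8}$$

If $d_x>0$, then `idle` is optimal at $\tau_x$ by (H1), so $d_{x+1}>(1+\beta/\lambda)d_x$. Repeating this step gives exponential growth, which contradicts (3). Hence $d_x\le0$ for all $x$.

If `idle` is optimal at $\tau_x$ and $d_x=0$, then (8) gives $d_{x+1}>0$, which is impossible. This proves strictness. In the last statement, (5) gives $d_x\ge0$, so $d_x=0$ and `idle` cannot be optimal. ∎

### B. Main Result

The following is Theorem 1 of [1].

**Theorem 1.** *Assume (1). Every delay-optimal policy is cloud-first. If the urgency-monotonicity conjecture holds, then every delay-optimal policy is also switch-type.*

*Proof.* The two assertions are Theorems 2 and 3 below. ∎

Both parts use three intuitive properties of the value function. Having fewer jobs is better. A single job in service is at least as well placed at the cloud as at the local server. Finishing local service is beneficial.

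**Lemma 2.** *For all $x,k\ge0$ and $j\in\{0,1\}$:*

- **(A)** *$V(s)<V(s')$ whenever $s\le s'$ componentwise and $s\ne s'$;*
- **(B)** *$V(x,0,1,0)\le V(x,1,0,0)$, strictly if `idle` is optimal at $(x,1,0,0)$;*
- **(C)** *$V(x,0,j,k+1)<V(x,1,j,k)$.*

*Proof.* See Appendix A-A. ∎

### C. Structural Conjecture

**Conjecture (Urgency-Monotonicity [1]).** *Every delay-optimal policy $\pi^*$ satisfies, in every state $s$,*

$$\pi^*(As)=\mathtt{idle}\ \Rightarrow\ \pi^*(s)=\mathtt{idle}. \tag{9}$$

This hypothesis is used only in Section III-E and Appendix B.

### D. Cloud-First Behavior at DMS

**Theorem 2.** *Every delay-optimal policy $\pi^*$ is cloud-first.*

*Proof.* Proposition 1 covers an empty local server, and Proposition 2 covers a busy one. ∎

**Proposition 1.** *For all $x\ge0$, we have $\pi^*(x+1,0,0,0)=\mathtt{SM1}$ and*

$$V(x+1,0,0,0)=V(x,0,1,0). \tag{10}$$

*Proof.* Apply Lemma 1 with $\tau_x=(x+1,0,0,0)$ and $\sigma_x=U_1\tau_x=(x,0,1,0)$. If `idle` is not optimal at $\tau_x$, then $V(\tau_x)$ equals $V(x,0,1,0)$ or $V(x,1,0,0)$. So (H1) follows from Lemma 2(B). For (H2), Lemma 2(A) gives

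$$G(\sigma_x)=b\,[V(x,0,1,0)-V(x,0,0,0)]>0=G(\tau_x).$$

Thus (10) holds and `idle` is not optimal at $\tau_x$.

If $\pi^*(\tau_x)=\mathtt{SM2}$, then $\pi^*$ idles at $(x,1,0,0)$ by (2). Lemma 2(B) then gives $V(\tau_x)=V(x,1,0,0)>V(x,0,1,0)$, contradicting (10). ∎

When the local server is busy, offloading a job has a possible cost as well as a benefit. Define

$$p_x=V(x,0,1,1)-V(x+1,0,0,1),\qquad q_x=V(x,1,1,0)-V(x,1,0,0).$$

If the local server finishes first, the offloaded job is preempted, and $p_x$ is the loss from having committed it. If the cloud finishes first, the gain is $q_x$, which is positive by Lemma 2(A).

**Lemma 3.** *For all $x\ge0$, we have $p_x<q_x$.*

*Proof.* See Appendix A-B. ∎

**Proposition 2.** *For all $x\ge0$, we have $\pi^*(x+1,1,0,0)=\mathtt{SM1}$.*

*Proof.* Apply Lemma 1 with $\tau_x=(x+1,1,0,0)$ and $\sigma_x=U_1\tau_x=(x,1,1,0)$. The only actions at $\tau_x$ are `idle` and `SM1`, so (H1) holds. For (H2), we use $V(\sigma_x)\ge V(\tau_x)$, $b\ge a$ and Lemma 3:

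$$G(\sigma_x)-G(\tau_x)=a\,[V(\sigma_x)-V(\tau_x)]+bq_x-ap_x\ \ge\ a(q_x-p_x)>0.$$

Hence `idle` is not optimal at $\tau_x$. ∎

### E. Switch-Type Behavior at DMS

It is noted informally in [1, Sec. II-D] that `SM1` is not used while SM2 jobs occupy the cloud. We include a precise version so that ties between actions are covered.

**Lemma 4.** *In every state with $k\ge1$, some action other than `SM1` is optimal. Under the conjecture, `SM1` is not optimal in any such state.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Under the conjecture, every delay-optimal policy $\pi^*$ is switch-type.*

*Proof.* Let $\pi^*(s)=\mathtt{SM2}$. It suffices to show that $\pi^*$ also selects `SM2` at $As$ and at $\tau=s+(0,0,0,1)$.

By Theorem 2, the state $s$ has $j=1$ or $k\ge1$. So at every state $s+(x_0,0,0,x_2)$, the action `SM1` is either inadmissible or excluded by Lemma 4. In these states $\pi^*$ selects `idle` or `SM2`. Repeated use of (9) now gives

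$$\pi^*(A^xs)=\mathtt{SM2}\quad\text{for all }x\ge0. \tag{11}$$

Apply Lemma 1 to $\tau$ and $\sigma=U_2\tau$. If `idle` is not optimal at $\tau_x$, then $\pi^*$ selects `SM2` there, so (H1) holds. The cloud works at rate $c$ in both $\tau_x$ and $\sigma_x$. By (11), the states $C\tau_x=A^xs$ and $C\sigma_x=U_2A^xs$ have the same value. Therefore

$$G(\sigma_x)-G(\tau_x)=a\,[V(\sigma_x)-V(L\sigma_x)]+c\,[V(\sigma_x)-V(\tau_x)].$$

The first bracket is positive by Lemma 2(C), and the second is nonnegative by (5). So (H2) holds, `idle` is not optimal at $\tau$, and $\pi^*(\tau)=\mathtt{SM2}$. ∎

*Remark 1.* One may instead forbid `SM1` at $k\ge1$ in the definition of a policy. By the first part of Lemma 4, this leaves $V$ unchanged. The proof above then applies to any single delay-optimal policy that satisfies (9).

## IV. Conclusion

We proved that delay-optimal policies in the discounted model of [1] are cloud-first, and that they are switch-type under urgency-monotonicity. After Lemma 1, each structural step is a short comparison of two service gains. Whether the conjecture can be removed from the second statement is left open.

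## Appendix A: Proofs supporting Theorem 2

### A. Proof of Lemma 2

**Part (A).** The operators $A$, $L$, $C$ and $F$ preserve the componentwise order, and $n$ is strictly increasing. Hence $Tv$ is strictly increasing whenever $v$ is nondecreasing.

Let $s\le s'$ and $r'\in R(s')$. Starting from $s$, make the assignments that lead from $s'$ to $r'$, skipping any for which the base queue is empty. This produces $r\in R(s)$ with $r\le r'$. By induction, every value iterate $v_m$ is nondecreasing, and so is the limit $V$.

If also $s\ne s'$, then $n(r)=n(s)<n(s')=n(r')$. Choosing $r'$ with $W(r')=V(s')$ gives $V(s)\le W(r)<W(r')=V(s')$.

**Part (B).** Apply Lemma 1 with $\sigma_x=(x,0,1,0)$ and $\tau_x=(x,1,0,0)$.

(H1): If `idle` is not optimal at $\tau_x$, then `SM1` is. Hence $V(\tau_x)=V(U_1\tau_x)=V(U_2\sigma_x)\ge V(\sigma_x)$.

(H2): If $V(\sigma_x)\ge V(\tau_x)$, then Part (A) and $a\le b$ give

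$$G(\tau_x)=a\,[V(\tau_x)-V(x,0,0,1)]<a\,[V(\sigma_x)-V(x,0,0,0)]\le b\,[V(\sigma_x)-V(x,0,0,0)]=G(\sigma_x).$$

**Part (C).** We use induction on $k$, treating $j=1$ before $j=0$ for each $k$. Apply Lemma 1 with $\tau_x=(x,1,j,k)$ and $\sigma_x=L\tau_x=(x,0,j,k+1)$.

(H1): If `idle` is not optimal at $\tau_x$, then $j=0$ and `SM1` is optimal. The case $j=1$ gives

$$V(\sigma_x)\le V(x-1,0,1,k+1)<V(x-1,1,1,k)=V(\tau_x).$$

(H2): If $V(\sigma_x)\ge V(\tau_x)$, then the local term of $G(\tau_x)$ is nonpositive. Hence

$$G(\tau_x)\le\mu(\tau_x)\,[V(\sigma_x)-V(C\tau_x)],\qquad\text{while}\qquad G(\sigma_x)=c\,[V(\sigma_x)-V(x,0,j,k)]>0.$$

- If $k\ge1$, then $\mu(\tau_x)=c$, and $V(C\tau_x)=V(x,1,j,k-1)>V(x,0,j,k)$ by induction.
- If $k=0$, then $\mu(\tau_x)=b<c$, and $V(C\tau_x)=V(x,1,0,0)\ge V(x,0,j,0)$ by Parts (A) and (B).

In both cases $G(\tau_x)<G(\sigma_x)$.

Lemma 1 now gives $V(\sigma_x)<V(\tau_x)$ wherever `idle` is optimal at $\tau_x$. For the other values of $x$, the strict inequality was shown under (H1). ∎

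### B. Proof of Lemma 3

Apply Lemma 1 to the pairs

$$\sigma_x=\{(x,0,1,1),\ (x,1,0,0)\},\qquad \tau_x=\{(x+1,0,0,1),\ (x,1,1,0)\}.$$

They satisfy $n(\sigma_x)<n(\tau_x)$ and $V(\sigma_x)-V(\tau_x)=p_x-q_x$.

(H1): The only action at $(x,1,1,0)$ is `idle`. So if `idle` is not optimal at $\tau_x$, an assignment is optimal at $(x+1,0,0,1)$. If it is `SM1`, then $p_x=0<q_x$. If it is `SM2`, then Lemma 2(C) and (A) give

$$p_x=V(x,0,1,1)-V(x,1,0,1)<V(x,1,1,0)-V(x,1,0,0)=q_x.$$

(H2): By (6) and (10),

$$G(x,0,1,1)-G(x+1,0,0,1)=c\,p_x.$$

By (6) and the inequality $V(x,0,0,1)\le V(x+1,0,0,1)$,

$$G(x,1,1,0)-G(x,1,0,0)=(a+b)q_x-a\,[V(x,0,1,1)-V(x,0,0,1)]\le(a+b)q_x-ap_x.$$

If $p_x\ge q_x$, subtracting these two relations gives

$$G(\sigma_x)-G(\tau_x)\ge(a+c)p_x-(a+b)q_x\ge(c-b)q_x>0.$$

Lemma 1 now gives $p_x<q_x$ wherever `idle` is optimal at $\tau_x$. The other values of $x$ were covered under (H1). ∎

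## Appendix B: Proof supporting Theorem 3

### Proof of Lemma 4

We need only consider states where `SM1` is admissible, so let $s=(x,i,0,k)$ with $x,k\ge1$. At such a state, $U_1$ commutes with $A$, $L$, $C$ and $F$. Since applying $U_1$ never decreases $V$, (4) gives

$$W(U_1s)-W(s)\ \ge\ \frac{\lambda\,[V(U_1As)-V(As)]}{\beta+\lambda+a+c}\ \ge\ 0. \tag{12}$$

Suppose `SM1` is optimal at $s$. By (5) at $U_1s$, one of the following holds.

- **Case 1:** $V(s)=W(U_1s)$. Since $V(s)\le W(s)$, both inequalities in (12) are equalities. So `idle` is optimal at $s$, and `SM1` is optimal at $As$.
- **Case 2:** $i=0$ and $V(s)=V(U_2U_1s)$. Then $V(s)\le V(U_2s)\le V(U_1U_2s)=V(s)$. So `SM2` is optimal at $s$, and `SM1` is optimal at $U_2s$.

In either case another action is optimal at $s$, which proves the first assertion.

Now assume the conjecture, and first let $i=1$. Only Case 1 is possible, both at $s$ and then at $As$. Thus `SM1` is optimal at $s$ and `idle` is optimal at $As$.

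Take a policy that makes these two choices and selects an optimal action elsewhere, preferring `SM1`. It obeys (2). Indeed, selecting `SM2` at a state $r$ and `SM1` at $U_2r$ would give $V(r)=V(U_2U_1r)\ge V(U_1r)$, so `SM1` would have been preferred at $r$. This policy is delay-optimal and violates (9), a contradiction.

Hence `SM1` is never optimal when $i=1$ and $k\ge1$. This rules out Case 2, so the same argument applies when $i=0$. ∎
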